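\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Quadratic Extrapolation Under the Neural Tangent Kernel:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide two-layer ReLU network extrapolates linearly far from the origin. Kim (2025) states that if the training set is sent to infinity instead, the network converges near the origin to a quadratic, in the sense that all derivatives of order three and higher vanish. We show that this statement is false as written, already for one training point and a linear target, and we give a short proof of a corrected theorem. If the inputs are translated by a distance $t$ and every label is $\gamma t+o(t)$, the predictor converges with all its derivatives to $\gamma$ times one explicit function. That function equals a strictly convex quadratic up to an error $O(|x|^4)$, and the error is never identically zero. Kim's conclusion therefore holds through third order for every $\gamma$, and to all orders exactly when $\gamma=0$. The proof needs no distributional derivatives and no formula for the inverse gram matrix.
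\end{abstract}

\section{Introduction}

Xu et al.\ \cite{xu} showed that a two-layer ReLU multilayer perceptron (MLP), trained in the regime of the \textit{neural tangent kernel} (NTK) \cite{jacot}, becomes linear along every ray leaving the origin. Kim \cite{kim} posed the opposite problem, in which the evaluation point stays near the origin while the training inputs move a distance $t\to\infty$ in a common direction. Theorem 1 of \cite{kim} asserts that the predictor converges to a quadratic extrapolator. This is explained there to mean that the first two directional derivatives exist and all higher ones are zero. No condition is placed on the target function.

That assertion cannot be proved at full strength, because it is false. In dimension one, train on the single input $t$ with the label $t$. The predictor converges to
\begin{align}\label{eq:counter}
\frac{1+\pi x+2x\arctan x}{2\pi}
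=\frac1{2\pi}+\frac x2+\frac{x^2}{\pi}-\frac{x^4}{3\pi}+\cdots,
\end{align}
whose fourth derivative at the origin is $-8/\pi$. The example also shows what can be saved: the quadratic term is present and the cubic term is absent. We prove that this is the general picture. Our Theorem 1 is a single estimate, valid for every dimension, training set, direction and target. It identifies the limit whenever the labels have a common linear growth rate. For labels of size $o(t)$, and so for every bounded target, it yields Kim's conclusion literally, with limit zero.

Section 2 fixes the setting and Section 3 states the results. We expand the kernel in \S A.1, prove two lemmas in \S A.2 and \S A.3, and deduce Theorem 1 in \S A.4. The counterexamples are verified in \S A.5, where we also locate the step of \cite{kim} that loses the quartic term.

\section{Preliminaries}

\textbf{Background on NTK:} We use the same kernel as \cite[equations (9)--(10)]{kim}. For nonzero $X,Y\in\R^{d+1}$ at angle $\theta\in[0,\pi]$, and $w\sim\mathcal N(0,I_{d+1})$, it is
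\begin{align}
K(X,Y)&=\mathbb E\Big[\big(X\cdot Y+(w\cdot X)(w\cdot Y)\big)\,\mathbb I(w\cdot X\ge0)\,\mathbb I(w\cdot Y\ge0)\Big]\notag\\
&=\frac{|X||Y|}{2\pi}\big(\sin\theta+2(\pi-\theta)\cos\theta\big).\label{eq:K}
\end{align}
The second line combines the two arc-cosine integrals of Cho and Saul \cite{cho}:
\begin{align*}
\mathbb P(w\cdot X\ge0,\ w\cdot Y\ge0)=\frac{\pi-\theta}{2\pi},\qquad
\mathbb E\big[(w\cdot X)_+(w\cdot Y)_+\big]=\frac{|X||Y|}{2\pi}\big(\sin\theta+(\pi-\theta)\cos\theta\big).
\end{align*}
By \eqref{eq:K}, the kernel is positively homogeneous of degree one in each argument, and it is smooth wherever its arguments are linearly independent.

\medskip\noindent
\textbf{Background on Neural Network Extrapolation:} As in \cite{xu,kim}, the trained infinitely wide network is identified with kernel regression. Write $\hat x=(x,1)$ for an input with its bias coordinate. Augmented training inputs $Z_1,\dots,Z_n$ and labels $y\in\R^n$ give the predictor
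\begin{align}\label{eq:f}
f(x)=\sum_{i=1}^n\alpha_iK(\hat x,Z_i),\qquad (G+\delta I)\alpha=y,\qquad G_{ij}=K(Z_i,Z_j).
\end{align}
The minimum-norm interpolant is the case $\delta=0$, and \cite{kim} uses a Tikhonov parameter $\delta\to0^+$. Our estimates are uniform in $\delta\in[0,1]$, so they cover both choices and either order of the limits.

\medskip\noindent
\textbf{Problem Setup:} Fix distinct points $x_1,\dots,x_n\in\R^d$, a direction $v_\varphi$ and a target $g:\R^d\to\R$. The training inputs are $x_i-tv_\varphi$, with labels $y_i=g(x_i-tv_\varphi)$. Rescaling $t$, we may assume that $u=-v_\varphi$ is a unit vector. Put $U=(u,0)$ and split each augmented input along $U$:
\begin{align*}
Z_i=\hat x_i+tU=t_iU+q_i,\qquad t_i=t+u\cdot x_i,\qquad q_i\perp U.
\end{align*}
The vectors $q_i$ do not depend on $t$, and some of them may coincide. We write $f_t$ for the predictor \eqref{eq:f}, $\theta_{ij}$ for the angle between $Z_i$ and $Z_j$, and $\Delta$ for the fixed matrix $\Delta_{ij}=|q_i-q_j|/(2\pi)$.

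The limit will be a multiple of $\Psi(x)=K(\hat x,U)$. With $s=u\cdot x$ and $\rho=\sqrt{1+|x|^2-s^2}$, formula \eqref{eq:K} reads
\begin{align}\label{eq:Psi}
\Psi(x)=\frac1{2\pi}\Big(\rho+\pi s+2s\arctan\frac s\rho\Big).
\end{align}

\noindent
\textit{Clarifying the Notation:} Fix any radius $R>0$ and any integer $m\ge0$. For a function $h$, let $\|h\|$ be the largest absolute value on the ball $|x|\le R$ of any partial derivative of $h$ of order at most $m$. Error terms in $t$ that are functions of $x$ are measured in this norm. All estimates hold for $t\ge t_0$. The threshold $t_0$ and all constants may depend on $x_1,\dots,x_n,u,R,m$, but not on $t$, $\delta$, the labels or the parameter $\gamma$ below.

\subsection{Related Work}

The problem, and the observation that a second-order term can survive at the origin, are due to Kim \cite{kim}, who builds on \cite{xu}. We know of no other proof or correction of Kim's theorem. The argument in \cite{kim} replaces $G$ by its rank-one leading term, inverts the regularized matrix, and differentiates the feature map using finite differences and Dirac deltas. We use none of its lemmas. Since $\hat x$ is never parallel to $U$, the kernel is smooth where we differentiate it, and Taylor's theorem is enough.

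Our tools are known. Bounding an NTK eigenvalue by entrywise powers and diagonal dominance, as in Lemma 1, is the method of Oymak and Soltanolkotabi \cite{oymak} and of Panigrahi, Shetty and Goyal \cite{panigrahi}. Karhadkar, Murray and Mont\'ufar \cite{karhadkar} give related bounds for separated data in fixed dimension. The directions of our inputs merge as $t\to\infty$, which resembles the flat limit of kernel matrices studied by Barthelm\'e and Usevich \cite{barthelme}, where distance matrices also appear. The property of distance matrices that we need is Schoenberg's \cite{schoenberg}, and we recall its standard proof. Finally, the absence of a cubic term is an instance of the parity phenomenon for bias-free ReLU networks described by Basri et al.\ \cite{basri}.

\section{Theoretical Contributions}

\begin{remark}
On the training set and near the origin, respectively, the kernel satisfies
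\begin{align}
G_{ij}&=t_it_j-t\Delta_{ij}+O(1),\label{eq:gram}\\
K(\hat x,Z_i)&=t_i\Psi(x)+q_i\cdot\nabla_YK(\hat x,U)+O(1/t).\label{eq:near}
\end{align}
\end{remark}
\noindent
\textit{Special Case of the NTK Gram:} Both formulas are first-order expansions, derived in \S A.1. The lower-order terms of $G$ matter because its leading term has rank one.

\begin{theorem}
For any distinct inputs, any direction, any target and any $\gamma\in\R$, the NTK predictor of the two-layer ReLU MLP satisfies
\begin{align}\label{eq:main}
\|f_t-\gamma\Psi\|\le C\Big(\max_i\Big|\frac{y_i}{t}-\gamma\Big|+\frac{|\gamma|}{t}\Big).
\end{align}
In particular, suppose that $y_i/t\to\gamma$ for every $i$. Then $f_t$ converges to $f_\infty=\gamma\Psi$ with all its derivatives, uniformly on every ball, and the following hold.
\begin{enumerate}
\item[(a)] The limit is quadratic through third order at the origin:
\begin{align*}
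f_\infty(x)=\gamma\Big(\frac1{2\pi}+\frac{u\cdot x}{2}+\frac{|x|^2+3(u\cdot x)^2}{4\pi}+O(|x|^4)\Big).
\end{align*}
\item[(b)] If $\gamma=0$, all derivatives of $f_\infty$ vanish. If $\gamma\ne0$, its second and fourth directional derivatives at the origin are nonzero in every direction.
\end{enumerate}
\end{theorem}

The hypothesis $y_i/t\to\gamma$ holds with $\gamma=0$ for every bounded or sublinear target, and with $\gamma=a\cdot u$ for an affine target $a\cdot x+b$. It also holds for every Lipschitz target for which $g(tu)/t$ converges, such as a norm or a finite ReLU network. For an arbitrary Lipschitz target, we may take the bounded quantity $\gamma=g(tu)/t$ in \eqref{eq:main}, and the right side is then at most a constant (depending on $g$) times $1/t$. Thus the third derivatives of $f_t$ at the origin tend to zero even if $f_t$ does not converge. Without any condition on the target, $f_t$ can diverge and a cubic term can persist (\S A.5).

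\medskip\noindent
\textit{Theorem 1 Proof Sketch:} The single kernel function $(\gamma/t)K(\hat x,Z_1)$ is close to $\gamma t$ at every training input and close to $\gamma\Psi$ near the origin. We subtract it from the predictor. It remains to see that the leftover labels have little effect near the origin, which is Lemma 2. Lemma 1 serves only to bound the coefficients $\alpha$. If $t\to\infty$ with $\delta>0$ fixed, it can be replaced by the trivial bound $G+\delta I\succeq\delta I$.

\begin{lemma}
There is a constant $\lambda>0$ such that $G\succeq\lambda I$ for all $t\ge t_0$.
\end{lemma}

\begin{lemma}
For every label vector $y\in\R^n$, the predictor satisfies $\|f_t\|\le C|y|/t$.
\end{lemma}

\section{Conclusion}

When a training set recedes to infinity and its labels grow at a common linear rate, the predictor near the origin retains only that rate and the direction of travel. Its limit is $\gamma\Psi$, whatever the number and arrangement of the inputs. The nonzero curvature predicted in \cite{kim} occurs when $\gamma\neq0$, and the vanishing of all higher derivatives occurs when $\gamma=0$. In both cases the limit agrees with a quadratic through third order.

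\clearpage
\appendix
\section{Proofs}

\subsection{Special Case of the NTK Gram Matrix}

Since $|Z_i|=t_i+O(1/t)$, we have $|Z_i||Z_j|=t_it_j+O(1)$ and $Z_i/|Z_i|=U+q_i/t+O(t^{-2})$. Hence $\theta_{ij}=|q_i-q_j|/t+O(t^{-2})$. For small angles, \eqref{eq:K} gives $K(X,Y)=|X||Y|\big(1-\theta/(2\pi)+O(\theta^2)\big)$. Substituting proves \eqref{eq:gram}.

The vectors $\hat x$ and $U\neq0$ have last coordinates $1$ and $0$, so they are linearly independent. Thus $K$ is smooth on a neighborhood of the compact set $\{(\hat x,U):|x|\le R\}$. By homogeneity, $K(\hat x,Z_i)=t_iK(\hat x,U+q_i/t_i)$. Taylor's theorem in the second argument, applied to $K$ and to its $x$-derivatives, proves \eqref{eq:near}.

We also need Schoenberg's property of the matrix $\Delta$. For $a\in\R^n$,
\begin{align}\label{eq:sch}
\one^\top a=0\ \text{ and }\ a^\top\Delta a=0\qquad\Longrightarrow\qquad\sum_{j:\,q_j=q}a_j=0\ \text{ for every }q\in\R^{d+1}.
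\end{align}
Indeed, by rotation and scaling, $\int_{\R^{d+1}}(1-\cos(\xi\cdot q))\,|\xi|^{-d-2}\,d\xi$ is a fixed positive multiple of $|q|$. So when $\one^\top a=0$, the number $-a^\top\Delta a$ is a positive multiple of $\int|\sum_ja_je^{\mathrm i\xi\cdot q_j}|^2|\xi|^{-d-2}\,d\xi$. Exponentials with distinct frequencies are linearly independent, which gives \eqref{eq:sch}.

\subsection{Proof of Lemma 1}

\begin{proof}
Take $t$ so large that $t/2\le|Z_i|\le2t$ for all $i$. If $n=1$, then $G=|Z_1|^2$ and we are done, so let $n\ge2$. With $c=\cos\theta$, the bracket in \eqref{eq:K} equals
\begin{align*}
\sqrt{1-c^2}+\pi c+2c\arcsin c=1+\pi c+c\arcsin c+\int_0^c\arcsin r\,dr.
\end{align*}
The series $\arcsin c=\sum_{k\ge0}\binom{2k}{k}\frac{c^{2k+1}}{4^k(2k+1)}$ has positive coefficients of order $k^{-3/2}$. Hence $K(X,Y)=|X||Y|\sum_kb_k\cos^k\theta$, where all $b_k\ge0$, and $b_{2k}\ge c_0k^{-3/2}$ for $k\ge1$ with an absolute constant $c_0>0$.

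Each matrix $M_k=(\cos^k\theta_{ij})_{ij}$ is positive semidefinite, being the gram matrix of the $k$-th tensor powers of the unit vectors $Z_i/|Z_i|$. Let $\sigma=\min_{i\ne j}|x_i-x_j|$. By Lagrange's identity, $|Z_i|^2|Z_j|^2\sin^2\theta_{ij}$ is the sum of the squared $2\times2$ minors of the pair $(Z_i,Z_j)$. The minors that use the bias coordinate contribute $|x_i-x_j|^2$. Therefore
\begin{align*}
\cos^2\theta_{ij}\le1-\frac{\sigma^2}{16t^4}\qquad(i\ne j).
\end{align*}
For $k\ge N=\lceil16\sigma^{-2}t^4\log(2n)\rceil$, the matrix $M_{2k}$ thus has unit diagonal and off-diagonal entries in $[0,1/(2n)]$. Gershgorin's theorem gives $M_{2k}\succeq I/2$. Dropping all other terms of the series, we get
\begin{align*}
G\succeq\frac12\sum_{k\ge N}b_{2k}\,\operatorname{diag}(|Z_i|^2)\succeq\frac{c_0t^2}{4\sqrt N}\,I.
\end{align*}
Since $N=O(t^4)$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma 2}

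\begin{proof}
By linearity we may assume $|y|\le1$. Then $\alpha=O(1)$ by Lemma 1. Put $\mu=\sum_i\alpha_it_i$. By \eqref{eq:near},
\begin{align*}
f_t(x)=\mu\Psi(x)+\Big(\sum_i\alpha_iq_i\Big)\cdot\nabla_YK(\hat x,U)+O(1/t).
\end{align*}
Consider the following two linear maps on $\R\times\R^n$, neither of which depends on $t$:
\begin{align*}
S(\nu,a)=\Big(\nu,\ \sum_ia_iq_i\Big),\qquad T(\nu,a)=\big(\nu\one-\Delta a,\ \one^\top a\big).
\end{align*}
It suffices to show that $S(\mu,\alpha)=O(1/t)$.

By \eqref{eq:gram}, row $i$ of the system $(G+\delta I)\alpha=y$ says that $t_i\mu-t(\Delta\alpha)_i=O(1)$. As $t_i=t+O(1)$, this gives first $\mu=O(1)$ and then $\mu-(\Delta\alpha)_i=O(1/t)$. Also $t\,\one^\top\alpha=\mu+O(1)=O(1)$. Hence $T(\mu,\alpha)=O(1/t)$.

Now suppose that $T(\nu,a)=0$. Then $\one^\top a=0$ and $a^\top\Delta a=\nu\,\one^\top a=0$. By \eqref{eq:sch}, the entries of $a$ sum to zero over each group of equal $q_j$. So $\sum_ja_jq_j=0$ and $\Delta a=0$, and the latter forces $\nu=0$. Thus $\ker T\subseteq\ker S$, which means that $S=LT$ for a fixed linear map $L$. It follows that $S(\mu,\alpha)=O(1/t)$.
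\end{proof}

\subsection{Proof of Theorem 1}

\begin{proof}
The coefficient vector $(\gamma/t)e_1$ solves \eqref{eq:f} for the labels $y'=(\gamma/t)(G+\delta I)e_1$. By \eqref{eq:gram}, these labels are $y_i'=\gamma t+O(|\gamma|)$. By \eqref{eq:near}, their predictor is
\begin{align*}
\frac\gamma tK(\hat x,Z_1)=\gamma\Psi(x)+O(|\gamma|/t).
\end{align*}
The predictor is linear in the labels, so Lemma 2 applied to $y-y'$ proves \eqref{eq:main}. Since $R$ and $m$ are arbitrary, the convergence statement follows.

For a unit vector $v$, put $c=u\cdot v$ and $x=hv$ in \eqref{eq:Psi}. Then $s=ch$ and $\rho=\sqrt{1+(1-c^2)h^2}$. Expanding the square root and the arctangent gives, uniformly in $v$,
\begin{align*}
2\pi\Psi(hv)=1+\pi ch+\frac{1+3c^2}{2}\,h^2-\frac{3+18c^2-5c^4}{24}\,h^4+O(h^6).
\end{align*}
This proves (a). Since $1+3c^2\ge1$ and $3+18c^2-5c^4\ge3$ for $|c|\le1$, it also proves (b).
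\end{proof}

\subsection{Counterexamples to the Unrestricted Statement}

Let $d=1$ and $u=1$. For $xb<1$, the angle between $(x,1)$ and $(1,b)$ is $\pi/2-\arctan x-\arctan b$. So \eqref{eq:K} gives
\begin{align}\label{eq:H}
H(x,b):=2\pi K\big((x,1),(1,b)\big)=1-xb+(x+b)(\pi+2\arctan x+2\arctan b).
\end{align}

\noindent
\textit{The Limit Need Not Be Quadratic, or Exist:} Take $n=1$ and $x_1=0$. Then $Z_1=(t,1)$ and $G=t^2+1$. Directly from \eqref{eq:f},
\begin{align*}
f_t(x)=\frac{t\,g(t)}{t^2+1+\delta}\cdot\frac{H(x,1/t)}{2\pi}.
\end{align*}
For $g(x)=x$, this converges with all derivatives to $H(x,0)/(2\pi)$, which is the function \eqref{eq:counter}. This refutes Theorem 1 of \cite{kim} without using our lemmas. The limit is unchanged if $G$ is replaced by its leading term $t^2$, as is done in \cite{kim}. The same formula shows that, for this training set, $f_t(0)$ converges only if $g(t)/t$ does. For instance, $g(x)=x^2$ gives $f_t(0)\to\infty$.

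\medskip\noindent
\textit{A Cubic Term Can Persist:} The common rate $\gamma$ in Theorem 1 cannot be replaced by the assumption that the labels are $O(t)$. Take $x_1=0$, $x_2=1$, $\delta=0$ and $g(x)=x\cos\pi x$, and let $t$ run through the even integers. Then $y=(t,-t-1)$. With $p=Z_1\cdot Z_2=t^2+t+1$ we have $\theta_{12}=\arctan(1/p)$, so
\begin{align*}
G_{11}=t^2+1,\qquad G_{22}=(t+1)^2+1,\qquad G_{12}=p-\frac1{2\pi}+O(t^{-4}).
\end{align*}
The vector $a=2\pi(t+1,-t)$ therefore satisfies $Ga=y+O(1)$. By Lemma 2 and \eqref{eq:H},
\begin{align*}
f_t(x)=t(t+1)\Big[H\Big(x,\frac1t\Big)-H\Big(x,\frac1{t+1}\Big)\Big]+O(1/t)\ \longrightarrow\ \partial_bH(x,0)=\pi+x+2\arctan x.
\end{align*}
The third derivative of this limit at the origin is $-4$.

\medskip\noindent
\textit{The Source of the Discrepancy:} Equations (72)--(75) of \cite{kim} integrate derivatives of the Dirac mass $\delta_0$ against the law of the bias weight. If $\eta$ denotes its Gaussian density, the correct rule is
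\begin{align*}
\int F(b)\,\delta_0^{(k)}(b)\,\eta(b)\,db=(-1)^k(F\eta)^{(k)}(0).
\end{align*}
The value used there is $(-1)^kF^{(k)}(0)$, which omits $\eta$. For a nonzero constant $F$, that value is zero for all $k\ge1$, while the correct one is zero only for odd $k$. In particular, the terms containing $\eta''(0)\ne0$ are lost.

\end{document}
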